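\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ltwo}[1]{\left\|#1\right\|_{L^2}}

\title{Sparsifying Gaussian Suprema by a Single Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the sparsification theorem of De, Nadimpalli, O'Donnell, and Servedio: for every bounded $T\subset\R^n$, the supremum of the canonical Gaussian process $\{\bX_t\}_{t\in T}$ is approximated, to within $\eps$ times its mean, by a shifted maximum $\max_{s\in S}\{\bX_s+c_s\}$ over a subset $S\subseteq T$ whose size depends only on $\eps$. The proof gives the optimal form of the theorem, due to Nadimpalli, in which $|S|\le\exp(O(1/\eps^2))$ and the error is measured in $L^2$.

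We fit a maximum of affine functions to the supremum, with a penalty on the distance from the slopes to a net of $T$. One first-order estimate, taken from Nadimpalli's work, shows that a best fit has all of its slopes exactly on the net. No majorizing measures, smoothing, or differential equations are needed, and the only theorem we use without proof is the log-concavity of Gaussian measure.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparsification theorems allow a large object to be traded for a small one that behaves in nearly the same way. This paper is about a recent theorem of this kind for suprema of Gaussian processes, and about how little is needed to prove it.

\paragraph{Background: Suprema of Gaussian Processes.}
A nonempty bounded set $T\subset\R^n$ indexes the \emph{canonical Gaussian process} $\bX_t:=t\cdot\bg$, where $\bg\sim N(0,I_n)$. The mean of its supremum is the \emph{Gaussian width}
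\[
  w(T):=\E\Big[\sup_{t\in T}\bX_t\Big].
\]
De, Nadimpalli, O'Donnell, and Servedio~\cite[Theorem~1]{DNOS} showed that $2^{2^{O(1/\eps)}}$ of the variables $\bX_t$, each shifted by a suitable constant, have a maximum that is within $\eps\cdot w(T)$ of the supremum in $L^1$. From this they derived a junta theorem for norms and a sparsification theorem for intersections of halfspaces. Their proof rests on Talagrand's majorizing measures theorem. Nadimpalli~\cite{Nad} later found a second proof, in which the shifts solve a system of differential equations. It gives the bound $\exp(O(1/\eps^2))$, which he showed to be optimal.

\paragraph{This Work: A Variational Proof.}
We give a simpler proof of the following statement, which contains both results.

\begin{theorem}\label{thm:main}
Let $T\subset\R^n$ be nonempty and bounded, and let $\eps>0$. There are a nonempty set $S\subseteq T$ with $|S|\le\exp(C/\eps^2)$ and shifts $\{c_s\}_{s\in S}$ with $0\le c_s\le w(T)$ such that
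\[
  \E\bigg[\Big|\sup_{t\in T}\bX_t-\max_{s\in S}\{\bX_s+c_s\}\Big|^2\bigg]^{1/2}\le\eps\cdot w(T).
\]
Here $C$ is an absolute constant.
\end{theorem}

The $L^1$ norm is at most the $L^2$ norm, and $\exp(C/\eps^2)\le 2^{2^{O(1/\eps)}}$, so this implies Theorem~1 of~\cite{DNOS}. Since $0\le c_s\le w(T)$, it also implies the version in Section~3 of that paper, which is the one used for the applications there.

Section~\ref{subsec:techniques} outlines the argument, and Sections~\ref{subsec:discussion} and~\ref{subsec:related} compare it with earlier work. The full proof is in Section~\ref{sec:proof}.

\subsection{Techniques}
\label{subsec:techniques}

Suppose that $w(T)=1$, and write $f_T(x)=\sup_{t\in T}t\cdot x$. By Sudakov's minoration, $T$ has a $\delta$-net $\calN$ of size $\exp(O(1/\delta^2))$. We would like to round the slopes of $f_T$ to $\calN$ and use shifts to make up the difference. A union bound over the net gives an error of order $\delta\sqrt{\ln|\calN|}$, which need not be small~\cite{DNOS}.

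Nadimpalli~\cite[Section~1.2.3]{Nad} observed that an \emph{infinitesimal} change of slopes needs no union bound. In a maximum of affine functions, each function wins on a convex cell, and conditioning a Gaussian on a convex set does not increase the variance of a linear form. So if we move every slope by at most a tiny distance $d$, and recenter each function on its own cell, then the maximum moves by at most $d+o(d)$ in $L^2$. The leading term does not depend on the number of cells. The obstacle to using this is that the cells change as the slopes and shifts move.

We avoid following the cells at all. Among maxima $h$ of a fixed, large number of affine functions, we choose one that minimizes
\[
  \Ltwo{f_T-h}+2\cdot\big(\text{largest distance from a slope of $h$ to $\calN$}\big).
\]
The minimum is $O(\delta)$, because a fine discretization of $f_T$ is a candidate. If some slope of the minimizer were off the net, then nudging all slopes toward the net would save twice as much in the second term as it could cost in the first. So the minimizer has all of its slopes in $\calN$, and it is the sparsifier.

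\subsection{Discussion}
\label{subsec:discussion}

\paragraph{What Is New.}
The size bound in Theorem~\ref{thm:main}, the use of a single net, and the first-order estimate above (Lemma~\ref{lem:nudge}) all come from~\cite{Nad}. Our contribution is the minimization problem, which takes the place of the interpolation argument in that paper. It requires the first-order estimate at just one configuration, and it requires no control on the $o(d)$ term or on how the recentering depends on the configuration. This is why we can work with the maximum itself, although it is not smooth and its cells may vanish or appear.

\paragraph{What Is Given Up.}
The shifts are obtained by compactness, from a nonconvex problem. We get neither a formula for them, as in~\cite{DNOS}, nor an initial value problem that determines them, as in~\cite{Nad}.

\subsection{Related Work}
\label{subsec:related}

\paragraph{The Proof via Majorizing Measures.}
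The argument of~\cite{DNOS} starts from the hierarchy of partitions supplied by Talagrand's theorem~\cite{Tal}. It stops each branch once the part is small enough for Gaussian concentration to beat a union bound. Talagrand's theorem has since received new proofs, such as that of Zadik~\cite{Zad}. Our argument uses neither that theorem nor concentration.

\paragraph{The Proof via Interpolation.}
The closest work, and the simplest earlier proof that we know of, is~\cite{Nad}. There each point of $T$ travels along a segment to the net, the shifts evolve by a coupled system of differential equations, and the error is integrated along the way. The computation with convex cells appears there as a heuristic. To deal with ties, differentiability, and the regularity of the system, the formal proof replaces the maximum by a softmax and applies the Brascamp--Lieb inequality for smooth potentials. Our proof has no softmax to introduce and remove, no system to solve, and no integration in time.

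\paragraph{Stability of Brenier Potentials.}
Letrouit and Manole~\cite{LM} show that, for a uniformly log-concave source measure, optimal transport potentials are linearly stable in the $2$-Wasserstein distance between the targets. The function $f_T$ is such a potential, with the law of the maximizer as its target, and rounding to a $\delta$-net moves this law by at most $\delta$. Their theorem is thus a stronger relative of Theorem~\ref{thm:net} below. We do not use it.

\paragraph{Exact Penalties.}
That a large enough nonsmooth penalty forces a constraint to hold exactly is a classical idea in optimization~\cite{Zan}. Turning a local improvement step into a global bound by examining a minimizer is likewise familiar from Ekeland's variational principle~\cite{Eke}.

\section{Preliminaries}
\label{sec:prelims}

Random variables are set in bold, and $\bg$ always has law $\gamma:=N(0,I_n)$. We write $\|\cdot\|$ for the Euclidean norm and $\Ltwo{h}:=\E[h(\bg)^2]^{1/2}$. For a nonempty bounded set $T\subset\R^n$ we put $f_T(x):=\sup_{t\in T}t\cdot x$, so that $w(T)=\E[f_T(\bg)]$.

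We need two textbook facts, Propositions~\ref{prop:variance} and~\ref{prop:sudakov}. We include their standard proofs so that the reader can see everything the argument depends on.

\subsection{Gaussian Measure on Convex Sets}

Gaussian measure is log-concave~\cite{Pre}: for nonempty convex sets $A,B\subseteq\R^n$ and $0<\lambda<1$,
\begin{equation}\label{eq:logconcave}
  \gamma\big(\lambda A+(1-\lambda)B\big)\ge\gamma(A)^{\lambda}\gamma(B)^{1-\lambda}.
\end{equation}
Also, for measurable $A\subseteq\R^n$ and $y\in\R^n$, a change of variables gives
\begin{equation}\label{eq:shift}
  \gamma(A-y)=e^{-\|y\|^2/2}\int_A e^{y\cdot x}\,d\gamma(x).
\end{equation}

\begin{proposition}[see~\cite{BL}]\label{prop:variance}
If $A\subseteq\R^n$ is nonempty, open, and convex, then $\Var[r\cdot\bg\mid\bg\in A]\le\|r\|^2$ for every $r\in\R^n$.
\end{proposition}

\begin{proof}
By~\eqref{eq:logconcave} and the convexity of $A$, the function $\tau\mapsto\ln\gamma(A-\tau r)$ is concave. By~\eqref{eq:shift}, its second derivative at $\tau=0$ is $\Var[r\cdot\bg\mid\bg\in A]-\|r\|^2$.
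\end{proof}

\subsection{Gaussian Width and Nets}

For $t,u\in T$ we have $w(T)\ge\E[\max\{t\cdot\bg,u\cdot\bg\}]=\|t-u\|/\sqrt{2\pi}$, and therefore
\begin{equation}\label{eq:diam}
  \diam(T)\le\sqrt{2\pi}\,w(T).
\end{equation}
A \emph{$\delta$-net} of $T$ is a finite set $\calN\subseteq T$ such that $\dist(t,\calN)\le\delta$ for all $t\in T$.

\begin{proposition}[Sudakov's minoration; see Section~7.4 of~\cite{Ver}]\label{prop:sudakov}
For every $\delta>0$, a nonempty bounded set $T\subset\R^n$ has a $\delta$-net of size at most $\exp(C_0\,w(T)^2/\delta^2)$, where $C_0$ is an absolute constant.
\end{proposition}

Appendix~\ref{app:sudakov} recalls how this follows from~\eqref{eq:shift}, with $C_0=180$.

\section{Sparsifying a Gaussian Supremum onto a Net}
\label{sec:proof}

We show that every net of $T$ contains a sparsifier, with an error that depends on the radius of the net and not on its size.

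\begin{theorem}[Sparsifying onto a net]\label{thm:net}
Let $T\subset\R^n$ be nonempty and bounded, let $\delta>0$, and let $\calN$ be a $\delta$-net of $T$. There are a nonempty set $S\subseteq\calN$ and shifts $\{c_s\}_{s\in S}$ with $0\le c_s\le w(T)+3\delta$ such that the function $h(x):=\max_{s\in S}\{s\cdot x+c_s\}$ satisfies
\[
  \Ltwo{f_T-h}\le3\delta.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:net}]
If $w(T)=0$, then $T$ is a single point by~\eqref{eq:diam}, and we take $S=T$ with shift $0$. Otherwise, set $\delta:=\eps\,w(T)/6$ and apply Theorem~\ref{thm:net} to the net from Proposition~\ref{prop:sudakov}. Then $|S|\le\exp(36C_0/\eps^2)$. Replacing each $c_s$ by $\min\{c_s,w(T)\}$ changes $h$ by at most $3\delta$ at every point, so the final error is at most $6\delta=\eps\,w(T)$.
\end{proof}

The proof of Theorem~\ref{thm:net} uses one lemma, which is the computation from~\cite[Section~1.2.3]{Nad} carried out at a single instant.

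\begin{lemma}[Nudging the slopes]\label{lem:nudge}
Let $\ell_1,\dots,\ell_k$ be distinct affine functions on $\R^n$, and let $r_1,\dots,r_k\in\R^n$ have norm at most $\rho$. There are real numbers $m_1,\dots,m_k$ such that the functions
\[
  h_\eta(x):=\max_{1\le i\le k}\big\{\ell_i(x)+\eta\,(r_i\cdot x-m_i)\big\}
\]
satisfy $\Ltwo{h_\eta-h_0}\le\eta\rho+o(\eta)$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
The cells $A_i:=\{x:\ell_i(x)>\ell_j(x)\text{ for all }j\ne i\}$ are open, convex, and disjoint. They cover almost all of $\R^n$, because two distinct affine functions agree only on a null set. Put $m_i:=\E[r_i\cdot\bg\mid\bg\in A_i]$ if $A_i$ is nonempty, and $m_i:=0$ otherwise.

For each fixed $x\in A_i$, the quotient $(h_\eta(x)-h_0(x))/\eta$ equals $r_i\cdot x-m_i$ once $\eta$ is small enough. For all $x$ and all $\eta>0$, its absolute value is at most $\max_j|r_j\cdot x-m_j|$, which is in $L^2$. By dominated convergence and Proposition~\ref{prop:variance},
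\[
  \lim_{\eta\downarrow0}\frac{\Ltwo{h_\eta-h_0}^2}{\eta^2}
  =\sum_{i\,:\,A_i\ne\emptyset}\gamma(A_i)\,\Var[r_i\cdot\bg\mid\bg\in A_i]\le\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $K$ be the closed convex hull of $T$. It is compact, and $v\cdot x\le f_T(x)$ for all $v\in K$. Let $T_0$ be any $(\delta/\sqrt n)$-net of $T$, and put $N:=|T_0|$. Since $|f_T(x)-f_{T_0}(x)|\le\delta\|x\|/\sqrt n$, we have $\Ltwo{f_T-f_{T_0}}\le\delta$.

A \emph{configuration} is a nonempty set $P$ of at most $N$ pairs $(v,c)\in K\times\R$. Define
\[
  h_P(x):=\max_{(v,c)\in P}\{v\cdot x+c\},\qquad
  \rho(P):=\max_{(v,c)\in P}\dist(v,\calN),\qquad
  J(P):=\Ltwo{f_T-h_P}+2\rho(P).
\]
The configuration $T_0\times\{0\}$ has $J\le3\delta$.

\medskip\noindent\textbf{Step 1: $J$ has a minimizer.}
Raising a negative shift to $0$ does not increase $J$: wherever $h_P(x)$ changes, it rises to a value $v\cdot x\le f_T(x)$. Moreover, every $(v,c)\in P$ satisfies
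\[
  c=\E[v\cdot\bg+c]\le\E[h_P(\bg)]\le w(T)+J(P).
\]
So in minimizing $J$ we may assume that all shifts lie in $[0,w(T)+3\delta]$. Listing the pairs of $P$ with repetitions allowed makes $J$ a continuous function on the compact set $(K\times[0,w(T)+3\delta])^N$. Hence some $P=\{(v_1,c_1),\dots,(v_k,c_k)\}$, with distinct pairs and with shifts in this range, minimizes $J$ over all configurations.

\medskip\noindent\textbf{Step 2: The minimizer has its slopes on the net.}
Suppose that $\rho:=\rho(P)>0$. Let $s_i\in\calN$ be a nearest point to $v_i$. Apply Lemma~\ref{lem:nudge} with $\ell_i(x):=v_i\cdot x+c_i$ and $r_i:=s_i-v_i$, and for $0<\eta<1$ let
\[
  P_\eta:=\big\{(v_i+\eta r_i,\;c_i-\eta m_i):1\le i\le k\big\}.
\]
The slope $v_i+\eta r_i$ lies in $K$ and is within $(1-\eta)\rho$ of $s_i$. Thus $P_\eta$ is a configuration, $h_{P_\eta}=h_\eta$, and
\[
  J(P_\eta)\le\Ltwo{f_T-h_P}+\eta\rho+o(\eta)+2(1-\eta)\rho=J(P)-\eta\rho+o(\eta).
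\]
For small $\eta$ this contradicts the minimality of $P$. So $\rho(P)=0$.

\medskip
Let $S\subseteq\calN$ be the set of slopes that occur in $P$, and let $c_s$ be the largest shift paired with $s$. Then $h=h_P$, and $\Ltwo{f_T-h}=J(P)\le3\delta$.
\end{proof}

\begin{remark}
The number $N$ depends on the dimension, and the $o(\eta)$ term depends on $P$, but neither enters the final bound. The constant $3$ is only for convenience. For any $\kappa>0$, the same proof with penalty $(1+\kappa)\rho(P)$ and with a $(\kappa\delta/\sqrt n)$-net $T_0$ gives $(1+2\kappa)\delta$ in place of $3\delta$.
\end{remark}

\appendix

\section{Proof of Sudakov's Minoration}
\label{app:sudakov}

We prove Proposition~\ref{prop:sudakov} by a known route, which combines Talagrand's translation argument with an iteration due to Tomczak-Jaegermann; see Section~3.3 of~\cite{LT}.

Write $w:=w(T)$. By~\eqref{eq:diam} we may assume that $w>0$. Call a set \emph{$\delta$-separated} if its distinct points are more than $\delta$ apart, and let $M(\delta)$ be the largest size of a $\delta$-separated subset of $T$. This is finite because $T$ is bounded, and a $\delta$-separated subset of this size is a $\delta$-net.

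The random variable $\sup_{t,u\in T}(t-u)\cdot\bg$ is nonnegative and has mean $2w$. By Markov's inequality, the set
\[
  B:=\{x:(t-u)\cdot x\le4w\text{ for all }t,u\in T\}
\]
has $\gamma(B)\ge1/2$. Since $B=-B$ and $\cosh\ge1$, formula~\eqref{eq:shift} gives $\gamma(B-y)\ge\frac12e^{-\|y\|^2/2}$ for all $y$.

Let $U\subseteq T$ be $\delta$-separated and contained in the ball of radius $2\delta$ about a point $z$, and put $\lambda:=8w/\delta^2$. The translates $B-\lambda(t-z)$, for $t\in U$, are disjoint. Indeed, if $b-\lambda t=b'-\lambda u$ with $b,b'\in B$ and $t,u\in U$, then
\[
  \lambda\|t-u\|^2=(t-u)\cdot b+(u-t)\cdot b'\le8w,
\]
so $\|t-u\|\le\delta$ and hence $t=u$. Each translate has measure at least $\frac12\exp(-128w^2/\delta^2)$, so $|U|\le2\exp(128w^2/\delta^2)$. As $T$ is covered by $M(2\delta)$ balls of radius $2\delta$, we obtain
\[
  \ln M(\delta)\le\ln M(2\delta)+\ln2+128w^2/\delta^2.
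\]
If $\delta\ge\diam(T)$, then $M(\delta)=1$. If $\delta<\diam(T)$, then $\ln2\le5w^2/\delta^2$ by~\eqref{eq:diam}. Iterating over the scales $\delta,2\delta,4\delta,\dots$ gives
\[
  \ln M(\delta)\le\frac{133w^2}{\delta^2}\sum_{j\ge0}4^{-j}\le\frac{180w^2}{\delta^2},
\]
as claimed.\qed

\begin{thebibliography}{DNOS26}

\bibitem[BL76]{BL}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[DNOS26]{DNOS}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio.
Sparsifying suprema of Gaussian processes.
In \emph{58th Annual Symposium on Theory of Computing (STOC)}, 2026. arXiv:2411.14664.

\bibitem[Eke74]{Eke}
I.~Ekeland.
On the variational principle.
\emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

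\bibitem[LM26]{LM}
C.~Letrouit and T.~Manole.
Sharp stability of Brenier potentials and its link to Poincar\'e inequalities.
arXiv:2610.37659, 2026.

\bibitem[LT91]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Nad26]{Nad}
S.~Nadimpalli.
Optimal sparsification of Gaussian processes.
arXiv:2606.19763, 2026.

\bibitem[Pr\'e71]{Pre}
A.~Pr\'ekopa.
Logarithmic concave measures with application to stochastic programming.
\emph{Acta Sci. Math. (Szeged)}, 32:301--316, 1971.

\bibitem[Tal87]{Tal}
M.~Talagrand.
Regularity of Gaussian processes.
\emph{Acta Math.}, 159:99--149, 1987.

\bibitem[Ver18]{Ver}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Zad26]{Zad}
I.~Zadik.
A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321, 2026.

\bibitem[Zan67]{Zan}
W.~I. Zangwill.
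Non-linear programming via penalty functions.
\emph{Management Sci.}, 13:344--358, 1967.

\end{thebibliography}

\end{document}
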